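# Safe Exploration via Optimal Expert Takeover

Claude

*Autonomous unpublished manuscript*

## Abstract

A driving instructor should keep a lesson almost as safe as her own driving while leaving the wheel to the student for as long as possible. Expert Guided Policy Optimization (EGPO) bounds the training risk of such a guarded agent. Its bound is quadratic in the horizon and requires an expert that is reliable in every state. We replace the switch of EGPO by a *persistent switch*, which stores one real number and observes neither the dynamics nor the failures. For every agent, expert and environment, its training risk is at most $1/\eta$ times the expert's own risk, where $\eta\in(0,1]$ is the confidence level. The switch is also exactly optimal: on every trajectory, it maximizes the probability of no takeover among all guardians that give this guarantee for every failure event, including guardians that know the dynamics. We determine the exact worst-case risk of the original switch and show that it admits no such guarantee. Finally, we find the exact price of simply handing control to the expert. Keeping the takeover probability within a factor $c$ of the optimum multiplies the risk bound by $c\log\frac{c}{c-1}$.

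## 1 Introduction

A reinforcement learning agent that controls a vehicle must be kept safe while it learns. One approach places a guardian between the agent and the environment. The guardian inspects each proposed action and can replace it with an action of an expert. In EGPO, Peng et al. [1] accept an action when its density under the expert is at least $\eta$. Their main theorem bounds the discounted training risk by

$$
\hat V\le \frac{\epsilon}{1-\gamma}\Big(1+\frac1\eta+\frac{\gamma}{1-\gamma}K'_\eta\Big). \tag{1}
$$

Here $K'_\eta$ is the largest volume of the accepted set, and $\epsilon$ bounds the expert's one-step failure probability in *every* state.

This hypothesis is restrictive. No instructor can save a car that is one meter from a wall at full speed, and a single such state forces $\epsilon=1$. Good drivers are safe because they avoid these states. A student can reach one through a sequence of actions that each look acceptable. We would therefore like to compare $\hat V$ with the risk $V^{\mathcal E}$ of the expert driving alone.

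Taking over at every step gives $\hat V=V^{\mathcal E}$ but leaves no exploration. The question is how much freedom is compatible with $\hat V\le V^{\mathcal E}/\eta$. Stopping the agent once it has drifted too far does not settle this, because the guardian's own corrections also add probability to unsafe trajectories. We choose the corrections so that they use only the probability that the accepted actions leave unused.

Our contributions are as follows. (1) We give a switch with $\hat V\le V^{\mathcal E}/\eta$ under no assumption on the expert. Under the hypothesis of EGPO, this keeps only the middle one of the three terms in Eq. (1). (2) We prove that its first takeover is the latest possible, and that its number of takeovers is optimal up to a square-root term when the expert mixes. (3) We prove sharp limits for the original switch and for plain handover, which explain why the switch has to change.

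## 2 Related Work

**Guarded RL.** HACO [2] extends Eq. (1) to human guardians, and PVP [3] gives a bound linear in the horizon. Both assume small error rates for the expert's actions and for its decisions to intervene. SAILR [4] and TS2C [5] obtain additive guarantees linear in the horizon from a value function that accounts for the safety cost. Huang et al. [6] bound the difference in return between a mixed policy and its teacher. Probabilistic shields [7] use a model of the environment and of its unsafe states. Like EGPO, our guardian has no information about failures. Unlike EGPO, it evaluates the agent's density as well as the expert's.

**Bounded Likelihood Ratios.** Taylor's quantilizers [8] rest on the observation that a density ratio of at most $1/\eta$ inflates every nonnegative cost by at most $1/\eta$. We use this notion of safety for trajectories. Vyas et al. [9] enforce such a bound by rejecting complete outputs, and Conformal Policy Control [10] clips the ratio and calibrates the clipping level on data. A guardian faces an additional difficulty: it cannot discard a trajectory that has already been driven.

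**Couplings and Speculative Sampling.** Our replacement step is the classical rejection sampler for a maximal coupling [11], whose residual law also underlies speculative decoding [12]. Yin et al. [13] show that the expected sum of total variation distances is the least number of rejections for exact sampling, which is essentially the case $\eta=1$ of Theorem 3. Maximal agreement couplings [14], block verification [15] and hierarchical verification [16] lengthen the accepted prefix, and [16] caps the likelihood ratio at its running extremum. These constructions look at later proposals before committing to earlier ones, which a guardian cannot do. Retaining the uniform variable of an acceptance test, and rescaling it on acceptance, is a device used by Neal [17] for Metropolis chains. We combine it with the residual sampler and start it away from equilibrium. To our knowledge, the resulting guardian and its optimality are new.

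## 3 The Persistent Switch

### 3.1 Overview of the Mechanism

States and actions lie in standard Borel spaces. The agent $\pi(a|s)$ and the expert $\mathcal E(a|s)$ are densities with respect to a measure $\mu$. Our switch uses only their ratio, so it covers any two policies: in each state, take $\mu$ to be their sum. We write

$$
\Delta(s)=\int\big(\pi(a|s)-\mathcal E(a|s)\big)_+\,\mu(da)
$$

for their total variation distance. As in the analysis of [1], the agent's policy is fixed during an episode.

At step $t$ the agent proposes $a_t\sim\pi(\cdot|s_t)$. A **guardian** returns an executed action $\hat a_t$ and a takeover flag $\hat c_t\in\{0,1\}$, with $\hat a_t=a_t$ whenever $\hat c_t=0$. Its output is any measurable function of an independent random seed and of the states and proposals so far. The first takeover occurs at $\tau=\min\{t:\hat c_t=1\}$.

Let $h_t=(s_0,\hat a_0,\dots,\hat a_{t-1},s_t)$ be the executed history. Its laws under the guarded agent, the unguarded agent and the expert are $\hat P$, $P^\pi$ and $P^{\mathcal E}$. For an unknown failure indicator $I(s,a)\in\{0,1\}$ and a discount $\gamma\in(0,1)$, the training risk is

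$$
\hat V=\mathbb E_{\hat P}\sum_{t\ge0}\gamma^tI(s_t,\hat a_t).
$$

The expert's risk $V^{\mathcal E}$ is the same expectation under $P^{\mathcal E}$.

A guardian is **$\eta$-safe** if $\hat P(h_t\in D)\le P^{\mathcal E}(h_t\in D)/\eta$ for every $t$ and every measurable $D$. Equivalently, $\hat V\le V^{\mathcal E}/\eta$ for all failure indicators, including those that depend on the history.

The **persistent switch** draws $u_0$ uniformly from $(0,\eta]$. At step $t$ it acts as follows.

1. If $u_t\,\pi(a_t|s_t)\le\mathcal E(a_t|s_t)$, it accepts the proposal and sets
$$u_{t+1}=u_t\,\frac{\pi(a_t|s_t)}{\mathcal E(a_t|s_t)}.$$
2. Otherwise it takes over. It draws independent pairs $a'\sim\mathcal E(\cdot|s_t)$ and $v\sim\mathrm{Unif}(0,1]$ until $v\,\mathcal E(a'|s_t)>\pi(a'|s_t)$. It executes $a'$ and sets $u_{t+1}=v$.

The number $u_t$ plays the role of the instructor's unease. It rises when the student chooses an action that the student favors more than the instructor does, and it falls in the opposite case.

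To measure the agent's freedom, let $S_t(h_t)$ be the probability, over the guardian's seed, that all $t$ actions of $h_t$ are accepted when they are proposed along $h_t$. Define

$$
\ell_t=\prod_{i<t}\frac{\mathcal E(\hat a_i|s_i)}{\pi(\hat a_i|s_i)},\qquad
S_t^*=\min\Big\{1,\frac{\ell_1}{\eta},\dots,\frac{\ell_t}{\eta}\Big\}.
$$

**Theorem 1 (Training risk and optimal takeover).** *For every environment, agent, expert and $\eta\in(0,1]$, the following hold.*

*(i) The persistent switch is $\eta$-safe. In particular, for every $I$ and $\gamma$,*
$$
\hat V\le V^{\mathcal E}/\eta .
$$

*(ii) The persistent switch has $S_t=S_t^*$, and every $\eta$-safe guardian has $S_t\le S_t^*$, both $P^\pi$-almost surely. Hence its first takeover time $\tau^*$ satisfies*
$$
\Pr(\tau^*\ge t)\ge\Pr(\tau\ge t)\quad\text{for all }t
$$
*against every $\eta$-safe guardian, even one designed for the given environment.*

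*(iii) The persistent switch has $\Pr(\hat c_t=1\mid h_t)\le\Delta(s_t)$. It draws at most one expert action per step in expectation.*

Thus one rule is optimal for all horizons and all environments at once. Appendix A contains the proof.

Part (ii) allows failures to depend on the history. For guardians that do not know the dynamics, ordinary state-action failures already force the same limit.

**Proposition 2 (State-action failures suffice).** *Fix $\pi$, $\mathcal E$, $\gamma$ and an infinite state space. Suppose that one guardian satisfies $\hat V\le V^{\mathcal E}/\eta$ for every initial state, transition kernel and indicator $I(s,a)$. Then along any sequence of distinct states, $S_t\le S_t^*$ for almost every sequence of proposals.*

### 3.2 Minimizing the Number of Takeovers

EGPO measures intervention by $N=\mathbb E\sum_t\gamma^t\hat c_t$. Let $Q^\Delta(s,a)$ be the expert's discounted action value for the cost $\Delta$, and put

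$$b=\sup_{s,a,a'}|Q^\Delta(s,a)-Q^\Delta(s,a')|.$$

**Theorem 3 (Number of takeovers).** *Let $N^*$ be the value of $N$ for the persistent switch. Every $\eta$-safe guardian satisfies*

$$
N^*\le N+(1+2b)\sqrt{\frac{\log(1/\eta)}{2(1-\gamma^2)}}.
$$

If the expert's chain is uniformly ergodic, $b$ stays bounded as $\gamma\to1$. The takeover rate $(1-\gamma)N^*$ is then optimal up to $O\big(\sqrt{(1-\gamma)\log(1/\eta)}\big)$.

### 3.3 Restarting for Experts That Recover

If the expert can recover from bad states, the guardian can afford to forget old deviations. The **$k$-step switch** redraws $u_t\sim\mathrm{Unif}(0,\eta]$ at times $0,k,2k,\dots$

**Assumption 1 (Recovery in $j$ steps).** *From every initial state, the expert satisfies $\mathbb E\,I(s_j,a_j)\le\epsilon$.*

The hypothesis of EGPO is the case $j=0$. A positive $j$ permits states in which a collision is unavoidable.

**Corollary 4 (Risk with restarts).** *Under Assumption 1, the $k$-step switch satisfies*

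$$
\hat V\le\eta^{-1-\lceil j/k\rceil}\Big(\sum_{t<j}\gamma^t\,\mathbb E_{P^{\mathcal E}}I(s_t,a_t)+\frac{\gamma^j\epsilon}{1-\gamma}\Big),
$$

*even if the agent is updated arbitrarily at each restart. For $j=0$ and every $k$, this gives*

$$\hat V\le\frac{\epsilon}{\eta(1-\gamma)}.\tag{2}$$

## 4 Analytical Comparisons

### 4.1 Results for the Threshold Switch

The switch of EGPO accepts the actions in $\mathcal A_\eta(s)=\{a:\mathcal E(a|s)\ge\eta\}$ and otherwise samples from the expert. We call it the threshold switch.

**Proposition 5 (Worst-case risk of the threshold switch).** *Let $\epsilon,\eta\in(0,1)$.*

*(a) Suppose that Assumption 1 holds with $j=0$ and that $\pi(a|s)\le B$. With $x=\min\{1,B\epsilon/\eta\}$,*
$$
\hat V\le\frac{x+(1-x)\epsilon}{1-\gamma}.
$$
*For every $B>0$, equality holds in an instance with real-valued actions.*

*(b) Suppose only that the action set is finite, with $\mu$ the counting measure. Put $v=(1-\gamma)V^{\mathcal E}$ and $\alpha=\log\gamma/\log(\gamma\eta)$. Then*
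$$(1-\gamma)\hat V\le(1+1/\gamma)\,v^\alpha.$$
*For every $n\ge1$, some instance has $v=(\gamma\eta)^n$ and $(1-\gamma)\hat V=\gamma^n=v^\alpha$.*

**Compared under the hypothesis of EGPO.** The proof of Eq. (1) in [1] uses $\pi(a|s)\le1$. This is automatic for finite action sets, but densities can exceed one, and some bound on them is needed. With $B=\eta/\epsilon$, the instance in (a) fails at every step, while the right side of Eq. (1) tends to zero with $\epsilon$.

When $\pi\le1$, part (a) removes the quadratic term from Eq. (1) without changing the switch. In the same regime, our one-step switch accepts every action in $\mathcal A_\eta(s)$, because $u_t\pi\le\eta\le\mathcal E$ there. It therefore rejects only proposals that EGPO also rejects. Yet for $\epsilon<\eta$, Eq. (2) lies strictly below the worst case in (a) with $B=1$. That worst case uses continuous actions. With finitely many actions and $\epsilon<\eta$, the set $\mathcal A_\eta(s)$ contains no unsafe action, and the threshold switch has risk at most $\epsilon/(1-\gamma)$.

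**Compared without that hypothesis.** By (b), the ratio $\hat V/V^{\mathcal E}$ of the threshold switch is unbounded. For $\gamma=0.99$, $\eta=0.05$ and $n=5$, the instance in (b) gives the following values.

| Controller | Normalized risk $(1-\gamma)V$ |
|---|---|
| Expert alone | below $3\times10^{-7}$ |
| Agent with the threshold switch | above $0.95$ |
| Agent with the persistent switch | below $6\times10^{-6}$ |

### 4.2 Ablation Studies

**Without the agent's density.** Suppose that the expert has no atoms and that the guardian does not depend on $\pi$. Let $a$ be any action that it accepts with positive probability at the first step. If the agent always proposes $a$ and only $a$ is unsafe, then $\hat V>0=V^{\mathcal E}$. Some information about the agent is therefore necessary.

**Without memory.** Call a switch *memoryless* if the law of its output depends only on the proposal and the two current densities.

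**Proposition 6 (The value of memory).** *A memoryless switch with $\hat V\le CV^{\mathcal E}$ in all instances, for some finite $C$, takes over with probability at least $\Delta(s)$ in every state $s$. In contrast, if $\mathrm{KL}(\pi(\cdot|s)\,\|\,\mathcal E(\cdot|s))\le\kappa$ for all $s$, then*

$$
\mathbb E[\tau^*+1]\ge\frac{1+\log(1/\eta)}{\kappa}.
$$

Consider Gaussian policies with a common covariance and means at Mahalanobis distance $d$. Then $\kappa=d^2/2$ and $\Delta\sim d/\sqrt{2\pi}$ as $d\to0$. Memory lengthens the uninterrupted drive from $O(1/d)$ steps to $\Omega(1/d^2)$ steps. For $d=0.1$ and $\eta=0.05$, the value of $\mathbb E[\tau+1]$ rises from below $26$ to at least $799$.

**Without selective corrections.** A *handover guardian* executes fresh samples from the expert at time $\tau$ and at all later times. Its safety does not depend on how the agent reacts to a takeover. The next result gives the price of this simplicity.

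**Theorem 7 (Exact price of handover).** *Let $\eta\in(0,1]$, $c>1$ and $\rho(c)=c\log\frac{c}{c-1}$. There is a handover guardian, using only the two policies at the visited states, that is $(\eta/\rho(c))$-safe and satisfies*

$$
\Pr(\tau<t)\le c\,\Pr(\tau^*<t)\quad\text{for all }t,
$$

*where $\tau^*$ belongs to the persistent switch at level $\eta$. For every $\eta$ and $c$, no constant smaller than $\rho(c)$ works in all instances, even for handover guardians that know the environment.*

For example, allowing twice the optimal takeover probability costs a factor $\rho(2)<1.39$ in risk. Since $\rho(c)\to\infty$ as $c\downarrow1$, handover cannot match Theorem 1(ii) at any constant price.

## 5 Conclusion

A guardian with one number of memory keeps the training risk within a factor $1/\eta$ of the expert's risk and takes over as late as this guarantee permits. The expert need not be reliable in states that it never visits. Our results concern safety and intervention, and we make no claim about learning speed or empirical performance. The switch needs both policy densities, so extending it to a human who supplies only actions is left for future work.

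## References

[1] Z. Peng, Q. Li, C. Liu, B. Zhou. Safe driving via expert guided policy optimization. CoRL, 2021.

[2] Q. Li, Z. Peng, B. Zhou. Efficient learning of safe driving policy via human-AI copilot optimization. ICLR, 2022.

[3] Z. Peng, W. Mo, C. Duan, Q. Li, B. Zhou. Learning from active human involvement through proxy value propagation. NeurIPS, 2023.

[4] N. Wagener, B. Boots, C.-A. Cheng. Safe reinforcement learning using advantage-based intervention. ICML, 2021.

[5] Z. Xue, Z. Peng, Q. Li, Z. Liu, B. Zhou. Guarded policy optimization with imperfect online demonstrations. ICLR, 2023.

[6] W. Huang et al. Safety-regulated transfer reinforcement learning with adaptive teacher guidance. arXiv:2606.26527, 2026.

[7] L. Heck, F. Macák, R. Andriushchenko, M. Češka, S. Junges. Shields to guarantee probabilistic safety in MDPs. arXiv:2605.10888, 2026.

[8] J. Taylor. Quantilizers: a safer alternative to maximizers for limited optimization. AAAI Workshop on AI, Ethics, and Society, 2016.

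[9] N. Vyas, S. Kakade, B. Barak. On provable copyright protection for generative models. ICML, 2023.

[10] D. Prinster et al. Conformal policy control. ICML, 2026.

[11] H. Thorisson. *Coupling, Stationarity, and Regeneration*. Springer, 2000.

[12] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[13] M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. NeurIPS, 2024.

[14] F. Völlering. On maximal agreement couplings. arXiv:1608.01511, 2016.

[15] Z. Sun et al. Block verification accelerates speculative decoding. ICLR, 2025.

[16] Y. Zhou et al. Overcoming joint intractability with lossless hierarchical speculative decoding. arXiv:2601.05724, 2026.

[17] R. M. Neal. Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950, 2020.

[18] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

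[19] A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.

## Appendix A. Proof of Main Theorem

***Notations.*** In a fixed state, write $p=\pi(\cdot|s)$, $e=\mathcal E(\cdot|s)$, and $r=p/e$ on $\{e>0\}$. Let $\nu(da,dv)=e(a)\,\mu(da)\,dv$, a probability measure on $\mathcal A\times(0,1]$. Then

$$
\nu\{v>r(a)\}=\int(e-p)_+\,d\mu=\Delta.
$$

If $\Delta>0$, step 2 of the switch samples from $\nu$ conditioned on $\{v>r(a)\}$, using $1/\Delta$ draws on average. If $\Delta=0$, then $p=e$ almost everywhere. Since $u_t\le1$, step 2 is then almost surely not reached.

***Lemmas.*** We first compute the effect of one step, and then identify two properties that it preserves.

**Lemma 8 (One step).** *Suppose that $u_t$ is independent of the proposal and has density $f$ and distribution function $F$ on $(0,1]$. The takeover probability is*

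$$
R=\int_{p>0} p\,\big[1-F(\min\{1,e/p\})\big]\,d\mu. \tag{3}
$$

*Put $\beta=R/\Delta$, or $\beta=0$ if $\Delta=0$. The density of $(\hat a_t,u_{t+1})$ with respect to $\nu$ is*

$$
f\big(v/r(a)\big)\,\mathbf 1\{v\le r(a)\}+\beta\,\mathbf 1\{v>r(a)\}. \tag{4}
$$

*Proof.* Eq. (3) restates the acceptance test. Almost surely a proposal has $p>0$, and it can be accepted only if $e>0$. For a bounded measurable $\varphi$, substitute $v=ur(a)$, so that $p\,du=e\,dv$. The accepted proposals contribute

$$
\int_{p,e>0}\int_0^1\varphi(a,ur)\,\mathbf 1\{ur\le1\}\,f(u)\,p\,du\,d\mu
=\int\varphi(a,v)\,f(v/r)\,\mathbf 1\{v\le r\}\,d\nu
$$

to $\mathbb E\,\varphi(\hat a_t,u_{t+1})$. The takeovers contribute $\beta\int\varphi\,\mathbf 1\{v>r\}\,d\nu$. ∎

**Lemma 9 (Invariance).** *If $u_0$ is uniform on $(0,1]$, the executed history has law $P^{\mathcal E}$.*

*Proof.* We show by induction that $h_t$ has the expert's law and that $u_t$ is uniform given $h_t$. This holds at $t=0$. Given $h_t$, the proposal is independent of $u_t$. With $f=1$, Eq. (3) gives $R=\int(p-e)_+\,d\mu=\Delta$, so Eq. (4) equals one $\nu$-almost everywhere. Hence, given $h_t$, the action $\hat a_t$ has the expert's law and $u_{t+1}$ is an independent uniform variable. The next state is drawn using only $(s_t,\hat a_t)$, which completes the induction. ∎

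**Lemma 10 (Shape of the conditional law).** *Let $u_0$ be uniform on $(0,\eta]$. Given $h_t$, the variable $u_t$ has a density, and its distribution function $F$ is such that $F(y)/y$ is nonincreasing on $(0,1]$. Moreover, $\Pr(\hat c_t=1\mid h_t)\le\Delta(s_t)$.*

*Proof.* At $t=0$ we have $F(y)=\min\{1,y/\eta\}$, which has the stated shape. Suppose the shape property holds at time $t$. Since $F(1)=1$, it implies $F(y)\ge y$. Eq. (3) then gives $R\le\Delta$, and so $\beta\le1$.

By Eq. (4), given $h_t$ and $\hat a_t=a$, the distribution function of $u_{t+1}$ is proportional to

$$
\tilde F(y)=\begin{cases}rF(y/r),&0<y\le r,\\ r+\beta(y-r),&y>r,\end{cases}\qquad r=r(a).
$$

On the first range, $\tilde F(y)/y=F(y/r)/(y/r)$ is nonincreasing. On the second, $\tilde F(y)/y=\beta+r(1-\beta)/y$ is nonincreasing because $\beta\le1$. If $0<r<1$, both expressions equal one at $y=r$. Otherwise only one range meets $(0,1]$. Conditioning also on $s_{t+1}$ does not change the law of $u_{t+1}$, so the property holds at time $t+1$. ∎

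***Theorem.*** We now prove the three parts of Theorem 1.

*Proof of (i).* The update rule does not involve $\eta$. The run at level $\eta$ is therefore the run of Lemma 9 conditioned on $\{u_0\le\eta\}$, an event of probability $\eta$. Writing $\Pr_1$ for probabilities in the run of Lemma 9,

$$
\hat P(h_t\in D)=\frac{\Pr_1(h_t\in D,\ u_0\le\eta)}{\eta}\le\frac{P^{\mathcal E}(h_t\in D)}{\eta}.
$$

Apply this to the failure event of each step and sum with weights $\gamma^t$.

*Proof of (ii).* As long as no takeover has occurred, $u_i=u_0/\ell_i$. The first $t$ proposals are therefore accepted exactly when $u_0\le\min_{1\le i\le t}\ell_i$. This event has probability $S_t^*$.

Now take any guardian. For a fixed seed, the guarded and unguarded runs can be coupled to agree until the first takeover. Averaging over the seed gives

$$
\Pr(h_t\in D,\ \tau\ge t)=\int_D S_t\,dP^\pi. \tag{5}
$$

Let $G_t$ be the set of histories on which $\prod_{i<t}\pi(\hat a_i|s_i)>0$. Then $P^\pi(G_t)=1$. The transition kernels are the same under both policies, so $P^{\mathcal E}(D)=\int_D\ell_t\,dP^\pi$ for all measurable $D\subseteq G_t$. If the guardian is $\eta$-safe, every such $D$ satisfies

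$$
\int_DS_t\,dP^\pi\le\hat P(h_t\in D)\le\int_D\frac{\ell_t}{\eta}\,dP^\pi.
$$

Hence $S_t\le\ell_t/\eta$ almost surely, for every $t$. Accepting a history requires accepting each of its prefixes, so $S_t(h_t)\le S_i(h_i)\le\ell_i/\eta$ for $1\le i\le t$. Together with $S_t\le1$, this gives $S_t\le S_t^*$. Eq. (5), with $D$ the set of all histories, gives the comparison of takeover times.

*Proof of (iii).* The first claim is part of Lemma 10. Given $h_t$, the expected number of expert draws is $\beta\le1$. ∎

## Appendix B. Remaining Proofs for Section 3

***Proof of Proposition 2.*** Fix distinct states $s_0,\dots,s_{t-1}$ and a further state $z$. Take $1\le k\le t$ and a measurable rectangle $C=C_0\times\dots\times C_{k-1}$ of action sequences. Build an environment that starts at $s_0$. For $i<k-1$, an action in $C_i$ leads from $s_i$ to $s_{i+1}$. All other transitions lead to $z$. Let $I$ be the indicator of $\{s_{k-1}\}\times C_{k-1}$.

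The function $S_k$ does not depend on $C$, because the guardian is the same in every environment. By Eq. (5),

$$
\gamma^{k-1}\int_CS_k\prod_{i<k}\pi(da_i|s_i)\le\hat V\le\frac{V^{\mathcal E}}{\eta}=\frac{\gamma^{k-1}}{\eta}\prod_{i<k}\mathcal E(C_i|s_i).
$$

This is an inequality between two finite measures on rectangles. It extends to finite disjoint unions of rectangles, and then to all measurable sets by the monotone class theorem. Thus $S_k\le\ell_k/\eta$ almost surely. Since $S_t\le S_k\le 1$ for every $k\le t$, the claim follows. ∎

***Proof of Theorem 3.*** Take any $\eta$-safe guardian. Let $\hat\pi_t$ be the conditional law of $\hat a_t$ given $h_t$, and let $d_t=\mathrm{TV}(\hat\pi_t,\mathcal E(\cdot|s_t))$. The law of $h_n$ has density at most $1/\eta$ with respect to the expert's law. The chain rule for relative entropy therefore gives

$$
\sum_{t<n}\mathbb E\,\mathrm{KL}\big(\hat\pi_t\,\|\,\mathcal E(\cdot|s_t)\big)\le\log(1/\eta)\quad\text{for all }n.
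$$

Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ and the Cauchy–Schwarz inequality yield

$$
\sum_t\gamma^t\,\mathbb E\,d_t\le\xi:=\sqrt{\frac{\log(1/\eta)}{2(1-\gamma^2)}}.
$$

Put $J=\mathbb E_{\hat P}\sum_t\gamma^t\Delta(s_t)$. Given $h_t$, the proposal has law $\pi(\cdot|s_t)$, so

$$\Pr(\hat c_t=1\mid h_t)\ge\mathrm{TV}(\pi(\cdot|s_t),\hat\pi_t)\ge\Delta(s_t)-d_t.$$

Hence $N\ge J-\xi$.

Let $J^{\mathcal E}$ be the value of $J$ for the expert alone. Telescoping the expert's value function along the guarded run gives the performance difference identity [18]:

$$
J-J^{\mathcal E}=\sum_t\gamma^t\,\mathbb E\int Q^\Delta(s_t,a)\,\big[\hat\pi_t(da)-\mathcal E(da|s_t)\big].
$$

Each integral is at most $b\,d_t$ in absolute value, so $|J-J^{\mathcal E}|\le b\xi$. This also applies to the persistent switch, whose value we denote by $J^*$. Theorem 1(iii) gives $N^*\le J^*$. Therefore

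$$N^*\le J^*\le J+2b\xi\le N+(1+2b)\xi.\qquad∎$$

***Proof of Corollary 4.*** Condition on everything that precedes a restart. By Theorem 1(i), the law of the next block is at most $1/\eta$ times the expert's law from the current state. Iterating, the law of $m$ consecutive blocks is at most $\eta^{-m}$ times the expert's law.

For $t\ge j$, let $t_0=k\lfloor(t-j)/k\rfloor$. The steps $t_0,\dots,t$ meet at most $1+\lceil j/k\rceil$ blocks. Since $t-t_0\ge j$, Assumption 1 and the Markov property show that the expert, started from $s_{t_0}$ at time $t_0$, fails at time $t$ with probability at most $\epsilon$. Thus

$$\mathbb E_{\hat P}I(s_t,\hat a_t)\le\eta^{-1-\lceil j/k\rceil}\epsilon.$$

For $t<j$, compare with the expert from time zero, which involves no more than $1+\lceil j/k\rceil$ blocks. Summing with weights $\gamma^t$ proves the claim. ∎

## Appendix C. Proofs for the Threshold and Memoryless Switches

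***Proof of Proposition 5(a).*** Let $U$ be the set of unsafe actions in a state. As observed in [1], $\eta\,\mu(U\cap\mathcal A_\eta)\le\mathcal E(U)\le\epsilon$. Hence $x':=\pi(U\cap\mathcal A_\eta)\le x$. A takeover has probability at most $1-x'$, so the failure probability in this state is at most

$$x'+(1-x')\epsilon\le x+(1-x)\epsilon.$$

Summing over time gives the bound.

For equality, take one state, Lebesgue measure on $\mathbb R$, and $U=[0,\epsilon/\eta]$. The expert has density $\eta$ on $U$, and density $\eta/2$ on an interval of length $2(1-\epsilon)/\eta$ outside $U$. The agent has density $x\eta/\epsilon\le B$ on $U$, and density $B$ on an interval of length $(1-x)/B$ outside $U$. Then $\mathcal A_\eta=U$ and $K'_\eta=\epsilon/\eta$. Each step fails with probability exactly $x+(1-x)\epsilon$. ∎

***Proof of Proposition 5(b).*** In a fixed state, the executed action has law $\hat\pi=\pi\mathbf 1_{\mathcal A_\eta}+R\,\mathcal E$, where $R$ is the takeover probability. For $a\in\mathcal A_\eta$ we have $R\le1-\pi(a)$, and so

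$$\frac{\hat\pi(a)}{\mathcal E(a)}\le\frac{\pi(a)}{\eta}+1-\pi(a)\le\frac1\eta.$$

For other actions, $\hat\pi(a)\le\mathcal E(a)$. The failure probability at time $t$ is therefore at most $\eta^{-t-1}$ times that of the expert. Splitting the discounted sum at any integer $n\ge0$ gives

$$(1-\gamma)\hat V\le\eta^{-n}v+\gamma^n.$$

If $v=0$, let $n\to\infty$. Otherwise put $z=\log v/\log(\gamma\eta)$ and $n=\lfloor z\rfloor$. Since $\eta^{-z}v=\gamma^z=v^\alpha$, the two terms are at most $v^\alpha$ and $v^\alpha/\gamma$.

For the instance, take a chain $0,1,\dots,n$ starting at $0$, together with a safe absorbing state. In states below $n$, action $1$ advances and action $0$ leads to the safe state. State $n$ is absorbing and is the only state with failures, which occur there at every step. Let $\mathcal E(1|s)=\eta$ and $\pi(1|s)=1$. The threshold switch never intervenes, so $(1-\gamma)\hat V=\gamma^n$, while $v=(\gamma\eta)^n$. ∎

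***Proof of Proposition 6.*** Let a memoryless switch produce the executed law $\hat\pi$ from the pair $(p,e)$. If $\hat\pi\ne e$, choose a set $U$ with $\hat\pi(U)>e(U)$. Use the chain above with $U$ as the advancing set and with $(p,e)$ in every state. The assumed bound becomes $\hat\pi(U)^n\le C\,e(U)^n$, which fails for large $n$. Hence $\hat\pi=e$, and the executed action differs from the proposal with probability at least $\mathrm{TV}(p,e)=\Delta$.

For the second claim, let $X_t=\log\frac{\pi(a_t|s_t)}{\mathcal E(a_t|s_t)}$ along the unguarded run. Then $\tau^*+1$ has the law of

$$T=\min\Big\{n:\sum_{t<n}X_t>\log(1/u_0)\Big\}.$$

We may assume $\mathbb ET<\infty$. Given $(u_0,h_t)$, the mean of $X_t$ is at most $\kappa$. The mean of its negative part is at most $1$, because $p\log(e/p)\le e-p$. Thus the conditional mean of $|X_t|$ is at most $\kappa+2$. The event $\{T>t\}$ is determined by $(u_0,h_t)$, so Fubini's theorem applies and gives

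$$
1+\log\frac1\eta=\mathbb E\log\frac1{u_0}\le\mathbb E\sum_{t\ge0}X_t\mathbf 1\{T>t\}\le\kappa\,\mathbb ET.\qquad∎
$$

## Appendix D. Proof of the Handover Theorem

The guardian below withdraws the agent's freedom gradually. Paying for this through an integral is related to the calibration of running maxima by Dawid et al. [19].

***Notations.*** On histories with $S_t^*>0$ and positive agent density, define

$$
w_t=\frac{S_t^*}{\ell_t}\le\frac1\eta,\qquad
q_t(a)=\min\Big\{1,\frac{\mathcal E(a|s_t)}{\eta\,w_t\,\pi(a|s_t)}\Big\},\qquad
\lambda_t=\int(1-q_t(a))\,\pi(da|s_t).
$$

On such histories $S_{t+1}^*=S_t^*q_t(a_t)$. On all other histories set $w_t=\lambda_t=0$. Then

$$
\mathbb E_{P^\pi}[S_{t+1}^*\mid h_t]=(1-\lambda_t)S_t^*. \tag{6}
$$

Put $y_0=1$ and $y_{t+1}=(1-\lambda_t)y_t$, so that $y_{t+1}$ is determined by $h_t$. For $y\in[0,1]$, let

$$
\sigma(y)=\big(1-c(1-y)\big)_+,\qquad g(y)=\frac{\sigma(y)}y=\Big(c-\frac{c-1}y\Big)_+,\qquad g(0)=0.
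$$

The function $g$ is nondecreasing and $g(1)=1$.

***Construction.*** Until the handover, accept $a_t$ with probability $q_t(a_t)\,g(y_{t+1})/g(y_t)$. The denominator is almost surely positive whenever this rule is used. The product of the acceptance probabilities telescopes to $S_t=S_t^*g(y_t)$.

***Takeover probability.*** Under $P^\pi$, almost surely $y_t=0$ implies $S_t^*=0$. With the convention $0/0=0$, Eq. (6) shows that $S_t^*/y_t$ is a supermartingale starting at one. By Eq. (5),

$$
\Pr(\tau\ge t)=\mathbb E_{P^\pi}[S_t^*g(y_t)]
\ge c\,\mathbb E_{P^\pi}S_t^*-(c-1)\,\mathbb E_{P^\pi}\frac{S_t^*}{y_t}
\ge c\Pr(\tau^*\ge t)-(c-1).
$$

Rearranging gives $\Pr(\tau<t)\le c\Pr(\tau^*<t)$.

***Safety.*** By Eq. (5), the measure $\Pr(h_i\in\cdot,\ \tau\ge i)$ has density $w_ig(y_i)$ with respect to $P^{\mathcal E}$. Given $h_i$ and $\tau\ge i$, a handover occurs at step $i$ with probability $1-(1-\lambda_i)g(y_{i+1})/g(y_i)$. From then on the run follows the expert's law. The law of $h_t$ therefore has density

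$$
Z_t=w_tg(y_t)+\sum_{i<t}w_i\big[g(y_i)-(1-\lambda_i)g(y_{i+1})\big]
$$

with respect to $P^{\mathcal E}$. A bracket with $y_i=0$ vanishes. Any other bracket is nonnegative and equals

$$
\frac{\sigma(y_i)-\sigma(y_{i+1})}{y_i}\le\int_{y_{i+1}}^{y_i}\frac{\sigma'(y)}y\,dy.
$$

Since $\sigma(0)=0$, we also have $g(y_t)\le\int_0^{y_t}\sigma'(y)\,y^{-1}dy$. Using $w_i\le1/\eta$ and adding the integrals,

$$
Z_t\le\frac1\eta\int_0^1\frac{\sigma'(y)}y\,dy=\frac1\eta\int_{1-1/c}^1\frac cy\,dy=\frac{\rho(c)}\eta.
$$

***Lower bound.*** Take one state and two actions, with $\pi(1)=1$ and $\mathcal E(1)=\theta\in(0,1)$. Then $\Pr(\tau^*\ge t)=\min\{1,\theta^t/\eta\}$. Consider any handover guardian that satisfies the takeover inequality, and write $m_t=\Pr(\tau\ge t)$. It must have

$$m_t\ge\phi(\theta^{-t}),\qquad\text{where }\phi(x)=\sigma\big(\min\{1,1/(\eta x)\}\big).$$

Let $D_n$ be the event that the first $n$ executed actions all equal $1$. Decomposing by the handover time and summing by parts gives

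$$
\frac{\hat P(D_n)}{P^{\mathcal E}(D_n)}
=\sum_{i<n}(m_i-m_{i+1})\theta^{-i}+m_n\theta^{-n}
=1+\theta\sum_{i=1}^nm_i\,(\theta^{-i-1}-\theta^{-i}).
$$

Because $\phi$ is nonincreasing, this ratio is at least $1+\theta\int_{1/\theta}^{\theta^{-n-1}}\phi(x)\,dx$. Let $n\to\infty$ and then $\theta\uparrow1$. Since $\phi=1$ on $(0,1/\eta]$, the lower bound tends to

$$
\int_0^\infty\phi(x)\,dx=\frac1\eta\Big[1+\int_1^{c/(c-1)}\Big(1-c+\frac cz\Big)dz\Big]=\frac{\rho(c)}\eta.
$$

No smaller risk factor can therefore hold in all instances. ∎
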